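\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{Bootstrap goodness-of-fit tests for generalized Poisson distributions with infinite variance:\\ an exact criterion and the exponent $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batsidis, Milo\v{s}evi\'c and Jim\'enez-Gamero proved that the parametric bootstrap calibrates their goodness-of-fit tests for generalized Poisson distributions when the variance is finite. We prove this under a much weaker tail condition, which allows the test statistic to diverge. For instance, a finite mean suffices if the probabilities are eventually decreasing. For Compound Poisson families with a given jump law and nonincreasing weights, we find an explicit condition that is necessary and sufficient for consistency of the bootstrap at all intensities. For the unweighted statistic it holds whenever the jump law has tail $O(x^{-4/3})$. This bound cannot be relaxed by any factor tending to infinity: beyond it, a test of any small nominal level can have size close to $1/2$ along a sequence of sample sizes.
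\end{abstract}

\section{Introduction}

Counts that arrive in clusters, such as insurance claims or cases of a disease, often have far heavier tails than the Poisson law. Many models for such data belong to the generalized Poisson (GP) class of Meintanis \cite{Mei}. It consists of laws with finite mean whose probability generating function (pgf) solves a linear differential equation, and it contains the Katz and the Compound Poisson families.

Batsidis, Milo\v{s}evi\'c and Jim\'enez-Gamero \cite{BMJ} test goodness-of-fit (gof) to a GP family with a weighted sum of squares of the coefficients in the empirical version of that equation. The construction goes back to Nakamura and P\'erez-Abreu \cite{NPA}; see also Batsidis and Lemonte \cite{BL}. The main result of \cite{BMJ} (Theorem 6 in the arXiv version) is that the parametric bootstrap consistently estimates the null distribution if $E(X^2)<\infty$ and this moment is continuous in the parameter. The proof uses a central limit theorem in Hilbert space. For the unweighted statistic that method cannot go further, because the statistic tends to infinity under the null hypothesis when $E(X^2)=\infty$.

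This paper determines how far the bootstrap itself remains valid. The statistic and the resampling scheme are left unchanged, and there are three main results.
\begin{itemize}\itemsep=0pt
\item For general GP families and bounded weights, the bootstrap is consistent under a tail condition that is much weaker than finite variance (Theorem \ref{main} and Corollary \ref{simple}).
\item For Compound Poisson families with a given jump law and nonincreasing weights there is a dichotomy, decided by an explicit criterion. Either the bootstrap is consistent at every intensity, or it is inconsistent at every intensity outside a discrete set (Theorem \ref{exact}).
\item For the unweighted statistic in those families, the critical tail exponent is $4/3$ rather than $2$. It is critical for the level of the test as well (Corollary \ref{fourthirds} and Theorem \ref{sharp}).
\end{itemize}

We know of no earlier result on these statistics with infinite variance. Ebner and Hlubinka \cite{EH} and Bhati et al.\ \cite{BEK} have since given bootstrap tests for the heavy-tailed Zeta family. Their statistics are built from bounded functions of the observations, so the usual Gaussian limit is available. The general results of Henze \cite{Hen} and Derumigny et al.\ \cite{DGSV} also rest on weak convergence. Bootstrap approximations that do not pass through a fixed limit law appear in Pouzo \cite{Pou} and in Austern and Syrgkanis \cite{AS}, for weighted and empirical resampling.

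Our proofs couple samples drawn at nearby parameter values and compare the coupling error with the concentration function of the statistic. Studying the parametric bootstrap along local parameter sequences follows Beran \cite{Ber}. The comparison of multinomial with Poisson counts is classical (see Morris \cite{Mor}), and the concentration inequality that we use is due to Esseen \cite{Ess}. The failure in Theorem \ref{sharp} is an instance of an effect described by Robins et al.\ \cite{RVV}: plug-in $p$-values need not be uniform when the centre of the statistic depends on the parameter.

Section \ref{stat} recalls the tests. Section \ref{limit} contains the results for general GP families, and Section \ref{CP} those for Compound Poisson families. Section \ref{concl} lists what remains open. The proofs are in the Appendix.

We use the following notation. Unless stated otherwise, limits are taken as $n\to\infty$. The symbols $\toP$ and $\toL$ denote convergence in probability and in law, and $I(\cdot)$ is an indicator. Sequences are indexed by $\N_0=\{0\}\cup\N$, with convolution $(x*y)_k=\sum_{u=0}^kx_{k-u}y_u$ and $\ell^r$ norm $\|\cdot\|_r$. The Euclidean norm is $|\cdot|$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letters $c$ and $C$ stand for positive constants that may change from line to line and do not depend on $n$.

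\section{The test statistics}\label{stat}

A GP family is indexed by $\vt=(\lambda,\theta)\in\mathbb{R}^m$, with $\lambda>0$. Its pgf $g$ satisfies
\[
g'(t)=\lambda g(t)\sum_{k\ge0}q_k(\theta)t^k,\qquad g(1)=1,
\]
for known functions $q_k$. Put $a_j(\vt)=\lambda q_{j-1}(\theta)$ for $j\ge1$, and $a_j=0$ for $j\le0$. The probabilities $p_k(\vt)=P_\vt(X=k)$ are then characterized by
\begin{equation}\label{rec}
kp_k(\vt)=\big(a(\vt)*p(\vt)\big)_k,\qquad k\ge1 .
\end{equation}
We omit the argument $\vt$ when it is the true value.

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) on $\N_0$, with relative frequencies $\hat p_k$. Let $H_0$ be the hypothesis that their law belongs to the family, and let $\hat\vt$ be an estimator with values in the parameter set. For weights $0<w_k\le M$, define
\[
T_n=n\sum_{k\ge1}w_k\hat d_k^{\,2},\qquad \hat d_k=k\hat p_k-\big(a(\hat\vt)*\hat p\big)_k .
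\]
This is the statistic $nS_{n,w}$ of \cite{BMJ}, with the index $k$ shifted by one.

Write $F_n(x;\vt)=P_\vt(T_n\le x)$. The parametric bootstrap is called \emph{consistent at $\vt$} if
\[
\sup_x|F_n(x;\hat\vt)-F_n(x;\vt)|\toP0\quad\text{under }P_\vt .
\]
The bootstrap $p$-value is $1-F_n(T_n-;\hat\vt)$. The test $\Psi^*$ of nominal level $\alpha\in(0,1)$ rejects $H_0$, written $\Psi^*=1$, when this $p$-value is at most $\alpha$.

\section{Limiting properties of the bootstrap tests}\label{limit}

Fix a parameter value $\vt$. We make one assumption on the family and one on the estimator.

\begin{assump}\label{A1}
The parameter set contains a closed ball $\cN$ centred at $\vt$ on which every $a_j$ is continuously differentiable, and the numbers $A_j=\sup_{\cN}(|a_j|+|\nabla a_j|)$ satisfy $\sum_jA_j<\infty$. Moreover, $p_k>0$ for more than $m$ indices $k\ge1$.
\end{assump}

\begin{assump}\label{A2}
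For every sequence $\vt_n=\vt+O(n^{-1/2})$ we have, under $P_{\vt_n}$,
\[
\sqrt n(\hat\vt-\vt_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i;\vt_n)+o_P(1).
\]
Here $E_{\vt_n}\psi(X;\vt_n)=0$, $\psi(k;\vt_n)\to\psi(k;\vt)$ for every $k$, and $E_{\vt_n}|\psi(X;\vt_n)|^2\to E_\vt|\psi(X;\vt)|^2<\infty$.
\end{assump}

Both are contained in the setting of \cite{BMJ}, where all $p_k$ are taken to be positive. Assumption \ref{A1} follows if parts (i), (ii) and (iv) of their Assumption 1 hold around $\theta$. It controls only the first moment. Assumption \ref{A2} follows from parts (i)--(iii) of their Assumption 3. By the delta method, it holds for every Fisher consistent, continuously differentiable function of finitely many $\hat p_k$, however heavy the tail is. Moment estimators generally do not satisfy it when the variance is infinite.

The tail of the law enters through the numbers
\[
b_k=k^2w_k\quad(k\ge1),\qquad b_0=0 .
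\]
The first result marks the boundary of any approach based on a limit law for $T_n$.

\begin{proposition}\label{diverge}
If Assumptions \ref{A1} and \ref{A2} hold and $\sum_kb_kp_k=\infty$, then $T_n\toP\infty$ under $P_\vt$.
\end{proposition}

To state the tail condition, define for any probability sequence $f$ and $y>0$
\[
\bar f(y)=\sum_{k:\,b_k>y}f_k,\qquad
v_f(y)=1+\sum_{k:\,b_k\le y}b_k^2f_k\{f_k+\bar f(y)\}.
\]
For the family, put
\[
\pi_k=\sup_{\cN}(p_k+|\nabla p_k|),\qquad
B_k=\Big(\sum_{j+u=k}A_j^2\pi_u\Big)^{1/2},\qquad
r(y)=\sum_{k:\,b_k>y}kw_kp_kB_k .
\]
These quantities are finite by Lemma \ref{env}.

\begin{assump}\label{A3}
$r(y)^2=o\{\bar p(y)\,v_p(y)\}$ as $y\to\infty$.
\end{assump}

A relation of this kind is taken to hold if both sides vanish for large $y$. To interpret it, take $n\approx1/\bar p(y)$, so that the cells with $b_k>y$ are nearly empty. Then $\sqrt n\,r(y)$ measures how far a parameter error of order $n^{-1/2}$ moves their contribution to $T_n$, while $v_p(y)$ measures the variance contributed by the other cells.

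\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. Then, for every $h>0$,
\begin{equation}\label{local}
\sup_{|\tilde\vt-\vt|\le h/\sqrt n}\ \sup_x|F_n(x;\tilde\vt)-F_n(x;\vt)|\to0 .
\end{equation}
The bootstrap is consistent at $\vt$, its $p$-value is asymptotically uniform under $P_\vt$, and $P_\vt(\Psi^*=1)\to\alpha$.
\end{theorem}

\begin{corollary}\label{simple}
Under Assumptions \ref{A1} and \ref{A2}, the conclusions of Theorem \ref{main} hold in each of the following cases.
\begin{enumerate}\itemsep=0pt
\item[(i)] $\sup_kk^2w_k^2p_k<\infty$. In particular, it suffices that $E_\vt(X^2)<\infty$, or that $p_k$ is eventually nonincreasing, or that $w_k=O(k^{-1/2})$.
\item[(ii)] $\sum_jj^{1/3}A_j<\infty$.
\end{enumerate}
\end{corollary}

A finite second moment corresponds to the summability of $ja_j$, so (ii) is a locally uniform moment condition of order $4/3$. Even with finite variance, the continuity of the second moment required in Assumption 1(v) of \cite{BMJ} is not needed.

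Consistency against fixed alternatives was proved in \cite{BMJ} assuming finite second moments for both the alternative and the fitted law. It needs no moments of the alternative, and it does not need Assumption \ref{A3}.

\begin{proposition}\label{power}
Let the data have any law on $\N_0$ outside the family, and let $\hat\vt\toP\vt$, where Assumption \ref{A1} holds at $\vt$. Suppose also that $\hat\vt\toP\vt$ under $P_{\vt_n}$ whenever $\vt_n\to\vt$. Then $P(\Psi^*=1)\to1$.
\end{proposition}

\section{Exact conditions for Compound Poisson distributions}\label{CP}

Let $X=Y_1+\dots+Y_N$, where $N$ is Poisson with mean $\lambda$, and the jumps $Y_i$ are iid copies of $Y$, independent of $N$. Suppose that $Y$ has law $f$ on $\N$ and finite mean. This is the GP law with
\begin{equation}\label{cp}
a_j=\lambda jf_j,\qquad p(\lambda)=e^{-\lambda}\sum_{l\ge0}\frac{\lambda^l}{l!}f^{*l}.
\end{equation}

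\textbf{Power-law jumps.} Let $f_k=k^{-1-\theta}/\zeta(1+\theta)$, with both $\lambda>0$ and $\theta>1$ unknown. Assumption \ref{A1} holds for a small ball $\cN$. Solving $\hat p_0=e^{-\lambda}$ and $\hat p_1=\lambda e^{-\lambda}f_1$ gives an estimator that satisfies Assumption \ref{A2}. Since $k^2f_k$ is bounded, so is $k^2p_k$, by \eqref{conv} below with unit weights. Corollary \ref{simple}(i) therefore shows that the test is asymptotically exact for all $\theta>1$ and all bounded weights. For $1<\theta\le2$ the variance is infinite and the unweighted statistic diverges.

\textbf{A necessary and sufficient condition.} For a given $f$, let $CP(f)$ be the family \eqref{cp} with the single parameter $\lambda$. It satisfies Assumption \ref{A1} at every $\lambda$. The estimator $\hat\lambda=-\log\hat p_0$ satisfies Assumption \ref{A2} with $E_\lambda(\psi^2)>0$. Here and in the other examples, the estimator is given a fixed value when its formula does not produce a point of the parameter set. Put $r_f(y)=\sum_{k:\,b_k>y}b_kf_k^2$ and consider the condition
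\begin{equation}\label{crit}
r_f(y)^2=o\{\bar f(y)\,v_f(y)\}\qquad(y\to\infty),
\end{equation}
which involves only $f$ and the weights.

\begin{theorem}\label{exact}
Let the weights be nonincreasing, and consider the family $CP(f)$.
\begin{enumerate}\itemsep=0pt
\item[(i)] If \eqref{crit} holds, then the conclusions of Theorem \ref{main} hold at every $\lambda>0$, for every estimator satisfying Assumption \ref{A2} there.
\item[(ii)] If \eqref{crit} fails, there is a set $\mathcal E\subset[1,\infty)$, with finitely many points in each bounded interval, such that the following holds. At every $\lambda\in(0,\infty)\setminus\mathcal E$, the bootstrap is inconsistent for every estimator that satisfies Assumption \ref{A2} there with $E_\lambda(\psi^2)>0$.
\end{enumerate}
Part (i) remains true when $f$ also depends on an estimated parameter, provided that Assumption \ref{A1} holds with $A_j\le Cjf_j$.
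\end{theorem}

\textbf{The exponent $4/3$.} The criterion yields a simple bound on the tail of the jumps.

\begin{corollary}\label{fourthirds}
Condition \eqref{crit} holds if $\bar f(y)=O(y^{-2/3})$. For $w_k\equiv1$, it therefore holds if $P(Y>x)=O(x^{-4/3})$, and in particular if $E(X^{4/3})<\infty$.
\end{corollary}

The next result shows that this bound is best possible, even if one only asks for the correct level.

\begin{theorem}\label{sharp}
Let $w_k\equiv1$, and let $\ell$ be any function with $\ell(x)\to\infty$ as $x\to\infty$. Fix $\lambda>0$, $\alpha\in(0,1)$ and $\eps>0$. There is a jump law $f$ with finite mean, $f_1>0$ and
\[
P(Y>x)\le\ell(x)\,x^{-4/3}\quad\text{for all large }x,
\]
for which the following holds. In the family $CP(f)$, with the estimator $\hat\lambda=\hat p_1/(f_1\hat p_0)$, the probability $P_\lambda(\Psi^*=1)$ converges along a sequence of sample sizes to a limit within $\eps$ of $1-\Phi(z_\alpha/\lambda)$.
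\end{theorem}

This estimator solves $\hat d_1=0$ and satisfies Assumption \ref{A2}. With $\ell=\log$, the null laws have all moments of order less than $4/3$. For $\alpha<1/2$, the number $1-\Phi(z_\alpha/\lambda)$ runs through $(0,1/2)$ as $\lambda$ varies. For example, it is about $0.37$ when $\alpha=0.05$ and $\lambda=5$.

\begin{remark}
The exponent has an informal explanation. An isolated atom of $f$ at $k$ stays unobserved until $n\approx1/f_k$. Until then it adds a term of order $n\hat\lambda^2k^2f_k^2$ to the unweighted statistic. The estimation error moves this term by an amount of order $\sqrt n\,k^2f_k^2$, which grows to $(k^{4/3}f_k)^{3/2}$.
\end{remark}

\section{Conclusions}\label{concl}

The tests of \cite{BMJ} keep their asymptotic level far beyond the range in which their statistics converge in law. Weights of order $k^{-1/2}$ or smaller make them valid under Assumptions \ref{A1} and \ref{A2} alone. For Compound Poisson families, condition \eqref{crit} separates validity from failure.

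Some questions remain. Necessity is proved only for the families $CP(f)$ with nonincreasing weights, and we do not know whether $\mathcal E$ can always be taken empty. Our approximation holds in probability under $H_0$, which is what the level of the test requires. We have not extended the almost sure version in \cite{BMJ}, or its description of the bootstrap law under alternatives, to infinite variance. Finite sample performance is not studied here.

\appendix
\section{APPENDIX: Proofs}

Assumption \ref{A1} is in force throughout. For a sample from $P_\vt$, put
\[
\xi=\sqrt n(\hat p-p),\qquad U_n=\sum_kb_k\xi_k^2,\qquad\mu_k=np_k .
\]
The concentration function of a random variable $Z$ is $Q(Z,\delta)=\sup_xP(x\le Z\le x+\delta)$. It does not increase when an independent variable is added to $Z$. We use Esseen's inequality \cite{Ess}: if $Z_1,\dots,Z_K$ are independent and $\tilde Z_k$ is an independent copy of $Z_k$, then, with an absolute constant $C$,
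\begin{equation}\label{esseen}
Q\Big(\sum_kZ_k,\delta\Big)\le C\Big[\sum_kE\min\big\{1,(Z_k-\tilde Z_k)^2/\delta^2\big\}\Big]^{-1/2}.
\end{equation}
By the monotonicity just mentioned, \eqref{esseen} also holds for convergent series.

\begin{lemma}\label{env}
We have $p_0>0$, $\sum_k(k+1)\pi_k<\infty$, $k\pi_k\le(A*\pi)_k\le CB_k$ and $B\in\ell^{4/3}\subset\ell^2$.
\end{lemma}

\begin{proof}
Let $\nu_j=a_j/j$ and $\bar\nu_j=A_j/j$ for $j\ge1$, with $\nu_0=\bar\nu_0=0$. The pgf is $\exp\{\sum_j\nu_j(t^j-1)\}$. Hence, on $\cN$,
\[
p=e^{-\sum_j\nu_j}\sum_{l\ge0}\nu^{*l}/l!,\qquad\nabla p=\nabla\nu*p-p\sum_j\nabla\nu_j .
\]
Thus $p_0>0$ and $\pi\le C(s+\bar\nu*s)$, where $s=\sum_l\bar\nu^{*l}/l!$. The norm $\sum_k(k+1)|x_k|$ is submultiplicative under convolution and is finite for $\bar\nu$, so it is finite for $\pi$.

Equation \eqref{rec} and its derivative give $k\pi_k\le(A*\pi)_k$. The Cauchy--Schwarz inequality gives $(A*\pi)_k\le\|\pi\|_1^{1/2}B_k$. By H\"older's inequality,
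\[
\sum_k\pi_k^{2/3}\le\Big\{\sum_k(k+1)\pi_k\Big\}^{2/3}\Big\{\sum_k(k+1)^{-2}\Big\}^{1/3}<\infty .
\]
So $\sqrt\pi\in\ell^{4/3}$, and $B\le A*\sqrt\pi\in\ell^{4/3}$ by Young's inequality.
\end{proof}

The spread of $U_n$ is governed by
\[
\Lambda_n(\delta)=\sum_{k\ge1}(\mu_k+\mu_k^2)\min\Big\{1,\Big(\frac{b_k}{n\delta}\Big)^2\Big\}.
\]
For fixed $n$, this function of $\delta>0$ is continuous and nonincreasing, and it tends to $0$ as $\delta\to\infty$.

\begin{lemma}\label{conc}
Let $N_k$, $k\ge0$, be independent Poisson variables with means $\mu_k$. There is a constant $C$, depending only on $p_0$, such that:
\begin{enumerate}\itemsep=0pt
\item[(i)] $P\{(n\hat p_k)_{k\ge1}\in D\}\le CP\{(N_k)_{k\ge1}\in D\}$ for every set $D$;
\item[(ii)] $Q(U_n,\delta)\le C\Lambda_n(\delta)^{-1/8}$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The counts $(n\hat p_k)_{k\ge0}$ are distributed as $(N_k)_{k\ge0}$ given $\sum_{k\ge0}N_k=n$. The inequality therefore holds with the constant $\max_jP(N_0=j)/P(\sum_kN_k=n)$, which is at most $Cp_0^{-1/2}$ by Stirling's formula.

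(ii) By (i), it suffices to bound the concentration function of $\sum_{k\ge1}Z_k$, where $Z_k=b_k(N_k-\mu_k)^2/n$. This series converges, because only finitely many $N_k$ are nonzero and $\sum_kk^2p_k^2<\infty$. Write
\[
t_k=\frac{b_k}{n\delta},\qquad\gamma_k=(\mu_k+\mu_k^2)\min(1,t_k^2),\qquad\Lambda=\sum_k\gamma_k .
\]
We may assume that $\Lambda\ge4$.

Suppose first that $\gamma_k\ge\Lambda^{1/2}$ for some $k$. Then $\mu_k\ge1$. Confining $Z_k$ to an interval of length $\delta$ confines $N_k$ to two intervals of length at most $t_k^{-1/2}$. Hence
\[
Q(Z_k,\delta)\le C\mu_k^{-1/2}(1+t_k^{-1/2})\le C\gamma_k^{-1/4}\le C\Lambda^{-1/8}.
\]

Otherwise $\sum_k\min(1,\gamma_k)\ge\Lambda^{1/2}$. Let $\tilde N_k$ be an independent copy of $N_k$, and put $D_k=(N_k-\mu_k)^2-(\tilde N_k-\mu_k)^2$. If $\mu_k\le1/4$, the event $\{N_k=1,\tilde N_k=0\}$ has probability at least $c\mu_k$, and $D_k\ge1/2$ on it. If $\mu_k>1/4$, then $P(|D_k|\ge c\mu_k)\ge c$. This follows from the central limit theorem for large $\mu_k$. For $\mu_k$ in a bounded range it follows from the event $\{N_k=j,\tilde N_k=0\}$ with a fixed large $j$. In both cases
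\[
E\min(1,t_k^2D_k^2)\ge c\min(1,\gamma_k),
\]
and \eqref{esseen} gives the bound $C\Lambda^{-1/4}$.
\end{proof}

We now introduce the coupling. Let $\vt_n=\vt+h_n/\sqrt n$ with $(h_n)$ bounded, and write $p'=p(\vt_n)$. Let $(X_i,X_i')$, $1\le i\le n$, be iid pairs with marginal laws $p$ and $p'$ and with
\[
P(X_i=X_i'=k)=\min(p_k,p_k').
\]
From here on, a prime marks a quantity computed from the second sample. In particular, $\xi'=\sqrt n(\hat p'-p')$ and $\tau'=\sqrt n(\hat\vt'-\vt_n)$. Statements about primed quantities also apply to unprimed ones, by taking $h_n=0$. By \eqref{rec},
\begin{equation}\label{dec}
\sqrt n\,\hat d_k'=k\xi_k'-R_k',\qquad R'=a(\vt_n)*\xi'+\sqrt n\{a(\hat\vt')-a(\vt_n)\}*\hat p' .
\end{equation}
Consequently,
\begin{equation}\label{dec2}
T_n'=\sum_{k\ge1}b_k\xi_k'^2+\sum_{k\ge1}V_k',\qquad V_k'=w_k(R_k'^2-2k\xi_k'R_k').
\end{equation}
For $J\subseteq\N$, put
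\[
e_n(J)=\sum_{k\in J}kw_kB_k\,\omega_n(p_k),\qquad\text{where }\omega_n(x)=\min(\sqrt x,\sqrt n\,x).
\]
Finally, let
\[
\phi_k(x)=kI(x=k)-a_{k-x}-(\nabla a*p)_k^\top\psi(x;\vt).
\]
Each $\phi_k$ has mean zero under $P_\vt$.

\begin{lemma}\label{couple}
Let Assumption \ref{A2} hold, and let $J\subseteq\N$ be a nonrandom set, which may depend on $n$. There are nonnegative random variables $W_1$ and $W_2$ such that the following holds, with $C$ independent of $J$ and $(h_n)$.
\begin{enumerate}\itemsep=0pt
\item[(i)] With probability tending to one, $\sum_{k\in J}|V_k'|\le(1+|\tau'|)^2W_1$, and
\[
EW_1\le Ce_n(J)+C(1+|h_n|)\sum_{k\in J}B_k^2 .
\]
Moreover, $\|R'\|_2=O_P(1)$.
\item[(ii)] $\sum_{k\in J}b_k|\xi_k'^2-\xi_k^2|\le W_2+o_P(1)$, and $EW_2\le C|h_n|e_n(J)$.
\item[(iii)] $\tau'=n^{-1/2}\sum_i\psi(X_i;\vt)+o_P(1)$. For each fixed $k$, $\sqrt n\,\hat d_k'=n^{-1/2}\sum_i\phi_k(X_i)+o_P(1)$.
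\end{enumerate}
\end{lemma}

\begin{proof}
Take $n$ so large that $\vt_n\in\cN$, and let $\Delta_k=|p_k'-p_k|$. By Lemma \ref{env},
\begin{equation}\label{lip}
k\sqrt n\,\Delta_k\le|h_n|k\pi_k\le C|h_n|B_k .
\end{equation}

We begin with (iii). Since $P(X_1\ne X_1')\to0$, we have $\psi(X_1';\vt_n)-\psi(X_1;\vt)\toP0$. The convergence of second moments in Assumption \ref{A2} makes the squares uniformly integrable, so this centred difference tends to zero in $L^2$. This proves the expansion of $\tau'$. The expansion of $\hat d_k'$ then follows from \eqref{dec}, because $E(\xi_u'-\xi_u)^2\le\Delta_u\to0$ for every $u$ and $a_1,\dots,a_k$ are continuously differentiable.

(i) Let $G_k=|(a(\vt_n)*\xi')_k|+(A*\hat p')_k$. The event $\{\hat\vt'\in\cN\}$ has probability tending to one, and on it $|R_k'|\le(1+|\tau'|)G_k$. Each of the two summands of $G_k$ has second moment at most $\sum_{u\le k}A_{k-u}^2p_u'\le B_k^2$. Hence $EG_k^2\le4B_k^2$ and $\|R'\|_2=O_P(1)$. The Cauchy--Schwarz inequality also gives $E(|\xi_k'|G_k)\le2B_k\sqrt{p_k'}$.

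A second bound is needed for small $p_k'$. Given $X_1'=k$, the first observation contributes $-(a(\vt_n)*p')_k/\sqrt n$ to $(a(\vt_n)*\xi')_k$ and nothing to $(A*\hat p')_k$, because $a_0=A_0=0$. The other observations are unaffected. So $E(G_k\mid X_1'=k)\le CB_k$, and
\[
E(|\xi_k'|G_k)\le\sqrt n\,E\{(\hat p_k'+p_k')G_k\}=\sqrt n\,p_k'\{E(G_k\mid X_1'=k)+EG_k\}\le C\sqrt n\,p_k'B_k .
\]
Together the two bounds give $E(|\xi_k'|G_k)\le CB_k\omega_n(p_k')$. The function $\omega_n$ is Lipschitz with constant $\sqrt n$, so \eqref{lip} yields $k\omega_n(p_k')\le k\omega_n(p_k)+C|h_n|B_k$. The claim follows with
\[
W_1=\sum_{k\in J}w_k(G_k^2+2k|\xi_k'|G_k).
\]

(ii) Let $N_k^c$ count the pairs with $X_i=X_i'=k$, and let $N_k^\Delta$ count the pairs with exactly one entry equal to $k$. Then $EN_k^\Delta=n\Delta_k$. Put
\[
\xi_k^c=(N_k^c-EN_k^c)/\sqrt n,\qquad\eta_k=(N_k^\Delta-n\Delta_k)/\sqrt n .
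\]
One of $\xi_k,\xi_k'$ equals $\xi_k^c$ and the other equals $\xi_k^c+\eta_k$. Therefore
\[
\sum_{k\in J}b_k|\xi_k'^2-\xi_k^2|\le2\sum_{k\in J}b_k|\xi_k^c\eta_k|+M\Big(\sum_kk|\eta_k|\Big)^2 .
\]
We have $kE|\eta_k|\le\min(k\sqrt{\Delta_k},\,2|h_n|k\pi_k)$, so the last term is $o_P(1)$ by dominated convergence. Let $W_2$ be the first term on the right. The mean of $|\xi_k^c|$ is at most $2\omega_n(p_k)$. Given that the first pair is counted in $N_k^\Delta$, it is at most $2\omega_n(p_k)+p_k/\sqrt n\le3\omega_n(p_k)$. Thus
\[
E|\xi_k^c\eta_k|\le n^{-1/2}E\{|\xi_k^c|(N_k^\Delta+n\Delta_k)\}\le5\sqrt n\,\Delta_k\,\omega_n(p_k),
\]
and \eqref{lip} completes the proof.
\end{proof}

\begin{lemma}\label{scale}
Let $\delta\ge1$, $\Lambda_n(\delta)\le L$ and $\cT=\{k:b_k>n\delta\}$. Then, for every $J\subseteq\N$,
\begin{gather*}
e_n(J\setminus\cT)\le M^{1/2}L^{1/4}\delta^{1/2}\Big(\sum_{k\in J}B_k^{4/3}\Big)^{3/4},\qquad e_n(\cT)\le\sqrt n\,r(n\delta),\\
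n\bar p(n\delta)\le L,\qquad v_p(n\delta)\le1+L(1+L)\delta^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The definition of $\Lambda_n$ gives $n\bar p(n\delta)\le L$ and $\sum_{k\notin\cT}b_k^2(p_k^2+p_k/n)\le L\delta^2$. These two inequalities imply the bound on $v_p$. The first bound follows from $kw_k\omega_n(p_k)\le(Mb_kp_k)^{1/2}$ and H\"older's inequality with exponents $4$ and $4/3$. The second follows from $\omega_n(p_k)\le\sqrt n\,p_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{diverge}]
By \eqref{dec} and Lemma \ref{couple}(i), $T_n^{1/2}\ge U_n^{1/2}-O_P(1)$. Let $\zeta_k$ be iid standard normal variables. For all $x$ and $K$, Lemma \ref{conc}(i) and the central limit theorem give
\[
\limsup_nP(U_n\le x)\le CP\Big(\sum_{k\le K}b_kp_k\zeta_k^2\le x\Big)\le Ce^x\prod_{k\le K}(1+2b_kp_k)^{-1/2}.
\]
The right-hand side tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
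Fix a bounded sequence $(h_n)$. We show that
\[
\kappa_n=\sup_x|P(T_n'\le x)-P(T_n\le x)|+\sup_xP(T_n=x)
\]
tends to zero. For every random variable $Z$ and every $\delta>0$,
\begin{equation}\label{smooth}
\kappa_n\le3Q(Z,\delta)+3P\{\max(|T_n-Z|,|T_n'-Z|)>\delta/2\}.
\end{equation}
Fix $L\ge1$, and let $\delta_n=\min\{\delta\ge1:\Lambda_n(\delta)\le L\}$. Since $n\delta_n\to\infty$, Assumption \ref{A3} and Lemma \ref{scale} give $\sqrt n\,r(n\delta_n)=o(\delta_n)$. Hence, uniformly in $J$,
\begin{equation}\label{en}
e_n(J)\le CL^{1/4}\delta_n^{1/2}\Big(\sum_{k\in J}B_k^{4/3}\Big)^{3/4}+o(\delta_n).
\end{equation}
Every subsequence has a further subsequence along which $\delta_n$ tends to infinity or is bounded. As $L$ is arbitrary, it is enough to prove in these two cases that $\limsup\kappa_n\le CL^{-1/8}$, with $C$ independent of $L$.

\emph{Case 1: $\delta_n\to\infty$.} Then $\Lambda_n(\delta_n)=L$ for large $n$, and $e_n(\N)=o(\delta_n)$. By \eqref{dec2} and Lemma \ref{couple}, both $T_n-U_n$ and $T_n'-U_n$ are $o_P(\delta_n)$. Apply \eqref{smooth} with $Z=U_n$ and $\delta=\delta_n$, and then Lemma \ref{conc}(ii).

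\emph{Case 2: $\delta_n$ is bounded.} Put
\[
Z_{n,K}=\sum_{k=1}^Kw_k\Big\{\frac1{\sqrt n}\sum_{i=1}^n\phi_k(X_i)\Big\}^2+\sum_{k>K}b_k\xi_k^2 .
\]
Use Lemma \ref{couple}(iii) for $k\le K$. For $J=\{k>K\}$, use parts (i) and (ii) of that lemma together with \eqref{en}. This gives, for every $\eps>0$,
\begin{equation}\label{approx}
\lim_{K\to\infty}\limsup_nP\{\max(|T_n-Z_{n,K}|,|T_n'-Z_{n,K}|)>\eps/2\}=0 .
\end{equation}

To bound $Q(Z_{n,K},\eps)$, we first show that some $\phi_k$ is nonconstant on the support of $p$. Otherwise all $\phi_k$ would vanish there, since they have mean zero. The sequences $(kI(x=k)-a_{k-x})_{k\ge1}$, with $x$ in the support, would then lie in the span of the $m$ components of $\nabla a*p$. For $x\ge1$, however, the first nonzero entry of this sequence is at $k=x$. These sequences are thus linearly independent, which contradicts Assumption \ref{A1}.

Choose $K_0$ and support points $x_1,x_2$ with $\phi_{K_0}(x_1)\ne\phi_{K_0}(x_2)$, and let $K\ge\max(K_0,x_1,x_2)$. Condition on the counts of all cells other than $x_1$ and $x_2$. The count of $x_1$ is then binomial with a fixed success probability in $(0,1)$. With probability tending to one, the number of trials is at least $cn$, so the point masses of this count are at most $C/\sqrt n$. Moreover, $Z_{n,K}$ is a quadratic polynomial in this count, with leading coefficient at least $w_{K_0}\{\phi_{K_0}(x_1)-\phi_{K_0}(x_2)\}^2/n$. Confining $Z_{n,K}$ to an interval of length $\eps$ confines the count to two intervals of length at most $C\sqrt{n\eps}$. So
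\[
\limsup_nQ(Z_{n,K},\eps)\le C\sqrt\eps,
\]
with $C$ independent of $K$. By \eqref{smooth} and \eqref{approx}, $\kappa_n\to0$ in this case.

We have shown that $\kappa_n\to0$ for every bounded $(h_n)$, which implies \eqref{local}. Since $\sqrt n(\hat\vt-\vt)=O_P(1)$, the bootstrap is consistent. Its $p$-value therefore equals $1-F_n(T_n-;\vt)+o_P(1)$. This is asymptotically uniform, because the largest atom of $T_n$ tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{simple}]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
r(y)^2\le\bar p(y)\sum_{k:\,b_k>y}k^2w_k^2p_kB_k^2 .
\end{equation}
Since $v_p\ge1$, Assumption \ref{A3} holds whenever $\sum_kk^2w_k^2p_kB_k^2<\infty$.

In case (i) this series converges because $B\in\ell^2$. The particular cases follow from $\sum_kkp_k<\infty$. For eventually nonincreasing probabilities, note that $k^2p_k\le4\sum_{k/2\le j\le k}jp_j$ for large $k$.

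In case (ii), the sequence $k^{4/3}p_k\le\sum_{j+u=k}(j^{1/3}+u^{1/3})A_j\pi_u$ is bounded, and
\[
\sum_kk^{2/3}B_k^2\le\sum_{j,u}(j^{2/3}+u^{2/3})A_j^2\pi_u<\infty .
\]
So the series converges again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
The law of the data violates \eqref{rec} at some $k$. Hence $T_n/n\ge w_k\hat d_k^{\,2}\toP c>0$. On the other hand, let $\vt_n\to\vt$. Under $P_{\vt_n}$,
\[
\|\hat d\|_1\le\sum_k(k+\|A\|_1)|\hat p_k-p_k(\vt_n)|+\|a(\hat\vt)-a(\vt_n)\|_1 .
\]
Both terms tend to zero in probability by dominated convergence, since $E|\hat p_k-p_k(\vt_n)|\le\min(n^{-1/2},2\pi_k)$ and $A\in\ell^1$. So $T_n/n\le M\|\hat d\|_1^2\toP0$ under $P_{\vt_n}$. As the sequence $\vt_n$ was arbitrary, $F_n(nc/2;\hat\vt)\toP1$ under the alternative. The $p$-value therefore tends to zero in probability.
\end{proof}

We turn to Compound Poisson laws with nonincreasing weights. If $k=k_1+\dots+k_l$ with all $k_i\ge1$, then $b_k\le l^2\max_ib_{k_i}$. Hence, for every nonnegative sequence $f$ supported on $\N$,
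\begin{equation}\label{conv}
b_k^s(f^{*l})_k\le l^{2s+1}\big((b^sf)*f^{*(l-1)}\big)_k,\qquad s=1,2,
\end{equation}
where $b^sf=(b_k^sf_k)_k$. We also use the bound $p\ge\lambda e^{-\lambda}f$, which follows from \eqref{cp}.

\begin{lemma}\label{convert}
Let $p$ be given by \eqref{cp}, let the weights be nonincreasing, and let $A_j\le Cjf_j$. Then, as $y\to\infty$,
\[
r(y)\le Cr_f(y)+o\big(\{\bar p(y)v_p(y)\}^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Split the sum $B_k^2=\sum_{j+u=k}A_j^2\pi_u$ into $B_{k,1}^2+B_{k,2}^2+B_{k,3}^2$. The three parts run over $\{u\ge j\}$, $\{u<j,\ b_j\le y\}$ and $\{u<j,\ b_j>y\}$, respectively. Then $r\le r_1+r_2+r_3$, where $r_i$ is defined like $r$ with $B_{k,i}$ in place of $B_k$.

For the first part, $\sum_kkB_{k,1}^2\le2\sum_{j,u}A_j^2u\pi_u<\infty$, and $kp_k$ is bounded. As in \eqref{cs}, $r_1(y)=o(\bar p(y)^{1/2})$.

For the terms of the second part, $kw_kA_j\le2jw_jA_j\le Cb_jp_j\le Cv_p(y)^{1/2}$. Thus $r_2(y)\le C\bar p(y)v_p(y)^{1/2}$, and $\bar p(y)\to0$.

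For the third part, $\sum_kw_kB_{k,3}^2\le C\sum_{j:\,b_j>y}w_jA_j^2\le Cr_f(y)$. Also, since $kp_k\le CB_k$,
\begin{equation}\label{rp}
\sum_{k:\,b_k>y}b_kp_k^2\le Cr(y).
\end{equation}
The Cauchy--Schwarz inequality gives $r_3\le C(r\,r_f)^{1/2}\le r/2+Cr_f$. As $r$ is finite, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $p\ge cf$, we have $\bar p\,v_p\ge c\bar f\,v_f$. So \eqref{crit} and Lemma \ref{convert} imply Assumption \ref{A3}. This proves (i) and the last assertion. We prove (ii) in four steps.

\emph{Step 1: choice of sample sizes and scales.} Since \eqref{crit} fails, there is a sequence of values $y\to\infty$ along which $r_f(y)^2\ge c\bar f(y)v_f(y)>0$. If $\sum_kb_k^2f_k^2$ were finite, we would have $r_f\le C\bar f$, and \eqref{crit} would hold. Hence $v_f(y)\to\infty$. Along this sequence put
\[
n=\lceil1/\bar f(y)\rceil,\qquad\delta=\sqrt n\,r_f(y),\qquad\cT=\{k:b_k>n\delta\}.
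\]
Then $1\le n\bar f(y)\le2$ and $\delta^2\ge cv_f(y)\to\infty$. We may assume that $n$ increases strictly, and we take all limits along this sequence. We claim that, at every fixed $\lambda>0$,
\begin{equation}\label{claims}
\Lambda_n(\delta)=O(1),\qquad\sqrt n\,r_f(n\delta)/\delta\to1,\qquad\sqrt n\,r(n\delta)=O(\delta).
\end{equation}

Let $f_k^0=f_kI(b_k\le y)$, $p^0=e^{-\lambda}\sum_l\lambda^l(f^0)^{*l}/l!$ and $p^1=p-p^0\ge0$. Then $\|p^1\|_1\le\lambda\bar f(y)\le2\lambda/n$. By \eqref{conv} and Young's inequality, $\|bp^0\|_2\le C\|bf^0\|_2$ and $\|b^2p^0\|_1\le C\|b^2f^0\|_1$. Therefore
\[
\Lambda_n(\delta)\le\frac{n^{-1}\|b^2p^0\|_1+2\|bp^0\|_2^2}{\delta^2}+n\|p^1\|_1+2n^2\|p^1\|_1^2\le\frac{Cv_f(y)}{\delta^2}+C,
\]
which proves the first claim. The second follows from
\[
\sum_{k:\,y<b_k\le n\delta}b_kf_k^2\le n\delta\bar f(y)^2\le\frac{4\delta}n,\qquad
\sum_{k:\,n\delta<b_k\le y}b_kf_k^2\le\frac{v_f(y)}{n\delta}\le\frac{C\delta}n .
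\]
The third follows from the first two and Lemmas \ref{scale} and \ref{convert}.

\emph{Step 2: the exceptional set.} Extend $p_k(\cdot)$ to the complex plane by \eqref{cp}, and let
\[
\Gamma_n(z)=\frac{\sqrt n}\delta\sum_{k\in\cT}b_kp_k(z)^2 .
\]
For $|z|\le\rho$ we have
\begin{equation}\label{dom}
|p_k(z)|\le e^{2\rho}p_k(\rho).
\end{equation}
By \eqref{rp} and \eqref{claims} at the intensity $\rho$, the functions $\Gamma_n$ are entire and uniformly bounded on compact sets. By Montel's theorem we may pass to a subsequence along which they converge, locally uniformly and together with their derivatives, to an entire function $\Gamma$. We write a dot for derivatives in the intensity.

For $\lambda>0$, the second claim in \eqref{claims} gives $\Gamma(\lambda)\ge\lambda^2e^{-2\lambda}$. For $k\ge1$, only terms with $l\ge1$ contribute to \eqref{cp}, so $\dot p_k(\lambda)\ge(\lambda^{-1}-1)p_k(\lambda)$. Thus $\dot\Gamma(\lambda)\ge2(\lambda^{-1}-1)\Gamma(\lambda)>0$ on $(0,1)$. The set
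\[
\mathcal E=\{\lambda>0:\dot\Gamma(\lambda)=0\}
\]
is therefore contained in $[1,\infty)$ and has finitely many points in each bounded interval.

\emph{Step 3: location of the statistic.} Fix $\lambda\notin\mathcal E$, and let $\lambda_n=\lambda+h_n/\sqrt n$ with $h_n\to h\in\mathbb R$. We show that there are constants $\beta,D>0$ and numbers $x_n$, none depending on $h$, such that
\begin{equation}\label{window}
\liminf P_{\lambda_n}\big\{|T_n-x_n-h\dot\Gamma(\lambda)\delta|\le D\delta\big\}\ge\beta .
\end{equation}
We use the coupling. By \eqref{dom}, and by \eqref{claims} at the intensity $\lambda+1$, the quantity $nP(X_1'\in\cT)$ is eventually bounded by a constant that does not depend on $h$. So, for some $\beta>0$ independent of $h$, the event that no $X_i'$ lies in $\cT$ eventually has probability at least $3\beta$. On this event,
\[
\sum_{k\in\cT}b_k\xi_k'^2=\sqrt n\,\delta\,\Gamma_n(\lambda_n)=\sqrt n\,\delta\,\Gamma_n(\lambda)+h\dot\Gamma(\lambda)\delta+o(\delta).
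\]
By Lemmas \ref{couple}(ii) and \ref{scale},
\[
\sum_{k\notin\cT}b_k\xi_k'^2=\sum_{k\notin\cT}b_k\xi_k^2+o_P(\delta).
\]
With Poisson counts in place of multinomial ones, the last sum has mean $\sum_{k\notin\cT}b_kp_k$ and variance
\[
\sum_{k\notin\cT}(b_k/n)^2(\mu_k+2\mu_k^2)\le2\delta^2\Lambda_n(\delta).
\]
By Lemma \ref{conc}(i) and Chebyshev's inequality, if $D$ is large then $\sum_{k\notin\cT}b_k\xi_k^2$ lies within $D\delta/3$ of that mean with probability at least $1-\beta$.

Finally, $e_n(\N)=O(\delta)$ by Lemma \ref{scale} and \eqref{claims}. Since $\delta\to\infty$, Lemma \ref{couple}(i) with $J=\N$ gives $\limsup EW_1/\delta\le C$, with $C$ independent of $h$. The limit law of $\tau'$ does not depend on $h$ either. For a large $D$ independent of $h$, it follows that $\limsup P(\sum_k|V_k'|>D\delta/3)\le\beta$. In view of \eqref{dec2}, this proves \eqref{window} with
\[
x_n=\sqrt n\,\delta\,\Gamma_n(\lambda)+\sum_{k\notin\cT}b_kp_k .
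\]

\emph{Step 4: conclusion.} Suppose that the bootstrap is consistent at $\lambda$. Since $\sqrt n(\hat\lambda-\lambda)$ has a nondegenerate normal limit, it falls in any fixed open interval with a probability that is eventually bounded away from zero. By a diagonal argument, for every $h$ there is then a nonrandom sequence $h_n\to h$ with $\sup_x|F_n(x;\lambda_n)-F_n(x;\lambda)|\to0$. So \eqref{window} holds with $P_\lambda$ in place of $P_{\lambda_n}$, for every $h$. Choose more than $1/\beta$ values of $h$ whose mutual distances exceed $2D/|\dot\Gamma(\lambda)|$. The corresponding events are disjoint, and their probabilities eventually add up to more than one. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fourthirds}]
If $\sum_kb_k^2f_k^2<\infty$, then $r_f\le C\bar f$ and \eqref{crit} holds. Otherwise $v_f(y)\to\infty$, and it suffices to show that $r_f^2=O(\bar f)$. For $k$ with $f_k>0$, let $u_k=\sum_{j:\,b_j\ge b_k}f_j$. Then $f_k\le u_k\le Cb_k^{-2/3}$, so $b_kf_k\le Cu_k^{-1/2}$. Hence
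\[
r_f(y)\le C\sum_{k:\,b_k>y,\ f_k>0}f_ku_k^{-1/2}\le C\int_0^{\bar f(y)}u^{-1/2}\,du=2C\bar f(y)^{1/2}.
\]
For unit weights, $\bar f(y)=P(Y>\sqrt y)$. The last assertion follows from $p\ge cf$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{The jump law.} Let $k_0\ge2$ be an integer, to be chosen at the end. For $j\ge1$, choose recursively an integer $k_j\ge k_{j-1}^{12}$ such that $\ell(x)\ge2k_{j-1}^2$ for all $x\ge\sqrt{k_j}$. Put $\eps_j=k_{j-1}^2k_j^{-4/3}$. Then $\eps_j\le k_j^{-7/6}$ and $\eps_{j+1}\le\eps_j/2$. Let $f_{k_j}=\eps_j$ for $j\ge1$, and spread the remaining mass uniformly over $\{1,\dots,k_0\}$. This law has finite mean, and $\max_kf_k\le1/k_0$.

For $k_{j-1}\le x<k_j$ we have $x^{4/3}P(Y>x)\le2k_{j-1}^2(x/k_j)^{4/3}$. This is at most $1$ if $x\le\sqrt{k_j}$, and at most $\ell(x)$ otherwise. So the tail bound holds.

\emph{Reduction of the statistic.} Take $n=n_j=\lceil1/(j\eps_j)\rceil$ and $c_j=\sum_{i\ge j}k_i^2\eps_i^2$. Then
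\begin{equation}\label{sizes}
n\sum_{i\ge j}\eps_i\to0,\qquad\frac{\sqrt n\,c_j}{k_{j-1}^2}\ge\frac{k_{j-1}}{\sqrt j}\to\infty .
\end{equation}
Let the sample be drawn at an intensity $\lambda_n=\lambda+O(n^{-1/2})$. With probability tending to one, no jump exceeds $k_{j-1}$ and no observation has more than $\log n$ jumps. For large $j$, all observations are then smaller than $k_j/2$.

Let $\hat d^{\,0}$ be defined like $\hat d$, with $a_k$ replaced by zero for $k>k_{j-1}$. Then $\hat d_k=\hat d_k^{\,0}-\hat\lambda\sum_{i\ge j}k_i\eps_i\hat p_{k-k_i}$, where $\hat p_u=0$ for $u<0$. On the event just described, $\hat d^{\,0}$ and the shifted copies of $\hat p$ have pairwise disjoint supports. So
\[
T_n=n\|\hat d^{\,0}\|_2^2+nc_j\hat\lambda^2\|\hat p\|_2^2 .
\]
On the same event, the sample coincides with the one obtained by deleting all jumps larger than $k_{j-1}$. The latter is a Compound Poisson sample whose law satisfies \eqref{rec} with the truncated coefficients and has second moment $O(k_{j-1}^2)$. Apply the identity \eqref{dec} to it. The first term has expected squared $\ell^2$ norm $O(k_{j-1}^2)$, and the remainder is $O_P(1)$ in $\ell^2$ by Young's inequality. Thus $n\|\hat d^{\,0}\|_2^2=O_P(k_{j-1}^2)$, and \eqref{sizes} gives
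\[
Z_n:=\frac{T_n}{nc_j}=\hat\lambda^2\|\hat p\|_2^2+o_P(n^{-1/2}).
\]

\emph{The limiting size.} Let $H(\lambda)=\|p(\lambda)\|_2^2$. The influence function of $\hat\lambda$ is
\[
\psi(x)=\{I(x=1)/f_1-\lambda I(x=0)\}/p_0 .
\]
Since $E\|\hat p-p(\lambda_n)\|_2^2\le1/n$, a first-order expansion and the Lindeberg theorem for bounded summands give
\begin{align*}
\sqrt n\{Z_n-\lambda_n^2H(\lambda_n)\}&\toL N(0,\sigma_1^2)\quad\text{under }P_{\lambda_n},\\
\sqrt n\{Z_n-\hat\lambda^2H(\hat\lambda)\}&\toL N(0,\sigma_0^2)\quad\text{under }P_\lambda,
\end{align*}
where, with $H$ and $\dot H$ evaluated at $\lambda$,
\[
\sigma_1^2=E_\lambda\{2\lambda^2(p_X-H)+2\lambda H\psi(X)\}^2,\qquad
\sigma_0^2=E_\lambda\{2\lambda^2(p_X-H)-\lambda^2\dot H\psi(X)\}^2 .
\]
Suppose that both variances are positive. The first limit holds for every sequence $\lambda_n=\lambda+O(n^{-1/2})$, so the bootstrap $p$-value equals
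\[
1-\Phi\big(\sqrt n\{Z_n-\hat\lambda^2H(\hat\lambda)\}/\sigma_1\big)+o_P(1).
\]
By the second limit, $P_\lambda(\Psi^*=1)\to1-\Phi(z_\alpha\sigma_1/\sigma_0)$ along $(n_j)$.

It remains to choose $k_0$. We have $p_k\le1/k_0$ for $k\ge1$, $(f*p)_k\le1/k_0$ for all $k$, and $\dot p=f*p-p$. Hence, as $k_0\to\infty$,
\[
H\to e^{-2\lambda},\qquad\dot H=2\sum_kp_k(f*p)_k-2H\to-2e^{-2\lambda}.
\]
Moreover, $|p_X-H|\le1$, whereas $E_\lambda(\psi^2)\ge\lambda k_0\to\infty$. So both variances are positive for large $k_0$, and $\sigma_1/\sigma_0\to1/\lambda$. Any sufficiently large $k_0$ gives the result.
\end{proof}

\begin{thebibliography}{99}\itemsep=0pt

\bibitem{AS} M. Austern and V. Syrgkanis. Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

\bibitem{BL} A. Batsidis and A.J. Lemonte. On goodness-of-fit tests for the Neyman type A distribution. \emph{REVSTAT} 21 (2023), 143--171.

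\bibitem{BMJ} A. Batsidis, B. Milo\v{s}evi\'c and M.D. Jim\'enez-Gamero. Goodness-of-fit tests for generalized Poisson distributions. arXiv:2411.12889; journal version in \emph{Statistics}.

\bibitem{Ber} R. Beran. Diagnosing bootstrap success. \emph{Ann. Inst. Statist. Math.} 49 (1997), 1--24.

\bibitem{BEK} D. Bhati, B. Ebner and S. Khandelwal. A Stein characterization-type omnibus tests for the discrete Pareto distribution. arXiv:2605.05744.

\bibitem{DGSV} A. Derumigny, M. Galanis, W. Schipper and A. van der Vaart. Bootstrapping not under the null? arXiv:2512.10546.

\bibitem{EH} B. Ebner and D. Hlubinka. A goodness-of-fit test for the Zeta distribution with unknown parameter. arXiv:2512.24128.

\bibitem{Ess} C.G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968), 290--308.

\bibitem{Hen} N. Henze. Empirical-distribution-function goodness-of-fit tests for discrete models. \emph{Canad. J. Statist.} 24 (1996), 81--93.

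\bibitem{Mei} S.G. Meintanis. New inference procedures for generalized Poisson distributions. \emph{J. Appl. Stat.} 35 (2008), 751--762.

\bibitem{Mor} C. Morris. Central limit theorems for multinomial sums. \emph{Ann. Statist.} 3 (1975), 165--188.

\bibitem{NPA} M. Nakamura and V. P\'erez-Abreu. Use of an empirical probability generating function for testing a Poisson model. \emph{Canad. J. Statist.} 21 (1993), 149--156.

\bibitem{Pou} D. Pouzo. Bootstrap consistency for quadratic forms of sample averages with increasing dimension. arXiv:1411.2701.

\bibitem{RVV} J.M. Robins, A. van der Vaart and V. Ventura. Asymptotic distribution of $P$ values in composite null models. \emph{J. Amer. Statist. Assoc.} 95 (2000), 1143--1156.

\end{thebibliography}

\end{document}
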